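\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ir}{\mathscr{I}_r}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\uex}{\overline{E}}
\newcommand{\init}{\square}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\half}{\tfrac12}
\newcommand{\third}{\tfrac13}

\title[Planning Ahead in Prequential Randomness]{Planning Ahead in Martingale-Theoretic Prequential Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

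\begin{document}

\begin{abstract}
We ask when an infinite sequence of rational interval forecasts and binary outcomes could have been planned: when is there a forecasting system that issues these forecasts, and for which the outcomes remain random after the entire system has been disclosed?
Such a sequence must be game-random in the sense of Persiau and De Cooman.
We show that it can be planned exactly when it is game-random relative to some upper bound on the denominators of its forecasts.
Under a prescribed bound on the denominators, the two notions coincide if and only if that bound is recursively dominated.
A single superfarthingale detects all sequences that cannot be planned, but no hyperarithmetic one does, and none detects only these.
Beyond a fixed growth rate of the denominators, we arrive at a notion from higher randomness.
In particular, a binary sequence is \(\Pi^1_1\)-random if and only if it is Martin-L\"of random relative to arbitrarily fast-growing functions.
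\end{abstract}

\maketitle

\section{Introduction}

Consider a forecaster who announces a rational interval \(I_n\subseteq[0,1]\) on every day \(n\), and then observes an outcome \(x_n\in\{0,1\}\).
In the prequential framework \cite{DawidVovk}, he is judged on the record \((I_1,x_1,I_2,x_2,\dots)\) alone.
Building on work by Vovk and Shen \cite{VovkShen}, Persiau and De Cooman \cite{PC} call this record \emph{game-random} if a sceptic who reads the forecasts as they arrive cannot get arbitrarily rich by effective betting.

Suppose that the record passes this test.
Could the forecaster just as well have published, before the first day, what he would say in every possible situation?
That is, does some forecasting system issue these very forecasts along these very outcomes, and withstand a sceptic who may consult all of it?
If so, we call the record \emph{plannable}.
A game-random record that isn't plannable is one for which forecasting on the fly was more than a convenience.

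The question is prompted by Example~1 in Ref.~\cite{PC}.
That example separates game-randomness from Martin-L\"of randomness for a compatible forecasting system, by means of a non-recursive system whose forecasts give the outcomes away.
The prequential sceptic gets to read these forecasts, and the standard sceptic doesn't.
We ask what remains of the difference once the standard sceptic is handed the system.

Standard and prequential randomness are known to agree for non-degenerate computable precise systems \cite[Corollary~1]{VovkShen} and for non-degenerate recursive rational ones \cite[Theorem~7]{PC}.
These results say nothing about a record that no computable system produces.
Closest to our question is the work of Bienvenu, G\'acs, Hoyrup, Rojas and Shen \cite{BGHRS}.
For precise real-valued forecasts, they take the existence of a compatible measure for which the outcomes are uniformly random as a \emph{definition} of prequential randomness.
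Their setting is compact, as is that of Ref.~\cite{CPB}, where computable interval forecasts are related to uniform randomness.
In Ref.~\cite{PC}, by contrast, forecasts are read exactly, as fractions, so they form an infinite discrete set.
The answer turns out to be governed by this lack of compactness, as measured by the denominators of the forecasts.

\begin{itemize}[leftmargin=*]
\item A record is plannable if and only if it is game-random relative to some upper bound on its denominators (Theorem~\ref{thm:criterion}).
\item For a map \(g\geq3\), all game-random records with denominators bounded by \(g\) are plannable if and only if \(g\) has a recursive upper bound (Theorem~\ref{thm:dichotomy}).
\item There is a growth rate beyond which the bound no longer matters: game-randomness relative to one map that grows this fast implies game-randomness relative to arbitrarily fast-growing ones (Theorem~\ref{thm:fast}).
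\item Some oracles enable the sceptic to reject all unplannable records, and the sets computed by all such oracles are the hyperarithmetic ones (Theorem~\ref{thm:hyp}). No betting strategy rejects exactly the unplannable records (Theorem~\ref{thm:nouniversal}).
\item The outcome sequences that stay random for disclosed proper intervals shrinking to \(\half\) arbitrarily fast are the \(\Pi^1_1\)-random ones (Theorem~\ref{thm:pi11}).
\end{itemize}

The paper is organised as follows.
Sections~\ref{sec:games} and~\ref{sec:effective} recall the betting games and the computability notions that we need.
Plannability is defined in Section~\ref{sec:plans} and compared with game-randomness in Section~\ref{sec:comparison}.
Section~\ref{sec:properties} deals with its further properties.
Auxiliary results on superfarthingales are proved in Appendix~\ref{sec:appendix}.

\section{Sequential and Prequential Games}\label{sec:games}

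We follow the terminology of Ref.~\cite{PC}.
Let \(\N\coloneqq\{1,2,\dots\}\), and let \(\Ir\) be the set of non-empty closed subintervals of \([0,1]\) with rational endpoints.
We identify \(p\) with \([p,p]\), and call such a forecast \emph{precise}.
The \emph{denominator} \(d(I)\) of \(I\in\Ir\) is the least common denominator of its endpoints, so only finitely many forecasts have a denominator below a given bound.
The upper expectation of \(h\colon\{0,1\}\to\mathbb{R}\) is
\[
\uex_I(h)\coloneqq\max_{p\in I}\bigl[p\,h(1)+(1-p)h(0)\bigr].
\]
It is monotone, subadditive, non-negatively homogeneous and continuous in \(h\).

For sequences of any kind, \(\init\) is the empty sequence, \(|s|\) is the length of \(s\), \(s_{1:n}\) is its prefix of length \(n\), and \(s\sqsubseteq t\) means that \(s\) is a prefix of \(t\).

\subsection{The Standard Approach}

A \emph{path} is an element \(\omega\) of \(\{0,1\}^\N\), and a \emph{situation} is an element \(w\) of \(\{0,1\}^*\).
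A (rational) \emph{forecasting system} is any map \(\varphi\colon\{0,1\}^*\to\Ir\); it need not be recursive.
A \emph{test supermartingale} for \(\varphi\) is a map \(T\colon\{0,1\}^*\to[0,\infty)\) with \(T(\init)=1\) and \(\uex_{\varphi(w)}(T(w\,\cdot))\leq T(w)\) for all \(w\).
It describes the capital of a player, Sceptic, who bets against \(\varphi\) without borrowing.

\subsection{The Prequential Approach}

A \emph{prequential path} is a sequence \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\in(\Ir\times\{0,1\})^\N\), and a \emph{prequential situation} is an element \(v\) of \(\V\coloneqq(\Ir\times\{0,1\})^*\); its length is its number of outcomes.
Either is \emph{degenerate} if \(I_n=1-x_n\) for some \(n\).
A forecasting system \(\varphi\) turns a situation \(w=(x_1,\dots,x_n)\) into
\[
w^\varphi\coloneqq\bigl(\varphi(\init),x_1,\varphi(w_{1:1}),x_2,\dots,\varphi(w_{1:n-1}),x_n\bigr)\in\V,
\]
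and similarly a path \(\omega\) into a prequential path \(\omega^\varphi\).
We call \(\varphi\) \emph{compatible} with the prequential situations and paths that arise in this way.

A \emph{superfarthingale} is a map \(F\colon\V\to\mathbb{R}\) with \(\uex_I(F(vI\,\cdot))\leq F(v)\) for all \(v\in\V\) and \(I\in\Ir\).
It is a \emph{test} superfarthingale if also \(F\geq0\) and \(F(\init)=1\).

It will be convenient to work with the set \(\F\) of non-negative superfarthingales that satisfy \(F(\init)\leq1\) and vanish on all degenerate \(v\).
A test superfarthingale becomes an element of \(\F\) when we set it to zero on the degenerate \(v\), and an element of \(\F\) becomes a test superfarthingale when we raise its initial value to \(1\).
For \(F\in\F\) we have
\[
(\max I)\,F(vI1)\leq F(v)\quad\text{and}\quad(1-\min I)\,F(vI0)\leq F(v),
\]
so \(F(v)\) has an upper bound that is computable from \(v\) and independent of \(F\).
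Being closed under pointwise limits, \(\F\) is therefore compact in the topology of pointwise convergence.
In particular, it is closed under suprema of increasing sequences.

We write \(F^*(v)\coloneqq\max_{u\sqsubseteq v}F(u)\).
We can also \emph{stop} \(F\in\F\) \emph{above} a level \(c\), by freezing it at the first value that exceeds \(c\).
The result is a non-negative superfarthingale \(S\) with \(S(\init)\leq1\), and \(S(v)>c\) whenever \(F^*(v)>c\).

\section{Effective Objects and Oracles}\label{sec:effective}

An \emph{oracle} is an element of \(\N^\N\), and \emph{strings} \(\sigma,\tau,\rho\) are elements of \(\N^*\).
Inequalities between maps are meant pointwise.
We regard a forecasting system \(\varphi\) as the oracle whose \(n\)-th entry encodes the finite table of the fractions that make up \(\varphi(w)\), for \(|w|=n-1\).
A real map is \emph{\(Z\)-lower semicomputable} if it is the pointwise limit of a non-decreasing \(Z\)-recursive sequence of rational maps.
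It is \emph{\(Z\)-computable} if \(Z\) computes its values to any requested accuracy.
We refer to Ref.~\cite{DH} for classical algorithmic randomness, and to Ref.~\cite{Sacks} for hyperarithmetic, \(\Sigma^1_1\) and \(\Pi^1_1\) sets, which are always lightface here.

The following is Definition~6 in Ref.~\cite{PC}, with an oracle added.

\begin{definition}
A prequential path is \emph{\(Z\)-game-random} if it is non-degenerate and every \(Z\)-lower semicomputable test superfarthingale is bounded on it.
For recursive \(Z\), we call it \emph{game-random}.
\end{definition}

We may use \(\F\) instead of the test superfarthingales in this definition.
If \(Z\) computes \(Y\), then \(Z\)-game-randomness implies \(Y\)-game-randomness.

The universal superfarthingale of Ref.~\cite[Theorem~8]{PC} can be built uniformly in the oracle.
We prove this in Appendix~\ref{sec:appendix}, and fix the resulting family from now on.

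\begin{lemma}\label{lem:universal}
There are \(U_\sigma\in\F\), for \(\sigma\in\N^*\), such that \((\sigma,v)\mapsto U_\sigma(v)\) is rational and recursive, \(U_\sigma\leq U_\tau\) whenever \(\sigma\sqsubseteq\tau\), and the following holds.
For every oracle \(Z\), a non-degenerate prequential path is \(Z\)-game-random if and only if \(U_Z\coloneqq\sup_nU_{Z_{1:n}}\in\F\) is bounded on it.
\end{lemma}

We'll also use a theorem of Solovay \cite{Solovay} and of Groszek and Slaman, in the form stated in Ref.~\cite[Corollary~2.2]{MoninPatey}.
It says that a set \(H\subseteq\N\) is hyperarithmetic if and only if it has a \emph{modulus}: a map \(m\in\N^\N\) such that every \(f\geq m\) computes \(H\).

\section{Open Randomness and Plannable Paths}\label{sec:plans}

We now modify Definitions~4 and~5 in Ref.~\cite{PC} by disclosing the forecasting system to Sceptic, and by excluding degenerate paths.

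\begin{definition}
A path \(\omega\) is \emph{openly random} for a forecasting system \(\varphi\) if \(\omega^\varphi\) is non-degenerate and every \(\varphi\)-lower semicomputable test supermartingale for \(\varphi\) is bounded on \(\omega\).
We then call \(\varphi\) a \emph{plan} for \(\omega^\varphi\).
A prequential path is \emph{plannable} if it has a plan.
\end{definition}

Once Sceptic knows the system, there is no difference between the two games.

\begin{proposition}\label{prop:open}
A path \(\omega\) is openly random for \(\varphi\) if and only if \(\omega^\varphi\) is \(\varphi\)-game-random.
In particular, every plannable prequential path is game-random.
\end{proposition}

\begin{proof}
If \(F\) is a test superfarthingale, then \(w\mapsto F(w^\varphi)\) is a test supermartingale for \(\varphi\).
If \(T\) is a test supermartingale for \(\varphi\), we obtain a test superfarthingale by letting \(F(w^\varphi)\coloneqq T(w)\) for all \(w\), and \(F\coloneqq0\) elsewhere.
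Both operations preserve \(\varphi\)-lower semicomputability.
\end{proof}

\section{Comparing Both Notions}\label{sec:comparison}

\subsection{Only a Bound on the Denominators Matters}

To find a plan, we have to fill in the forecasts off the actual path so well that Sceptic can't use the result to locate that path.
This is possible when the forecasts are drawn from known finite sets.
Our proof combines two existing ideas: minimising a uniform test over a compact class, which goes back to Levin (see Ref.~\cite{BGHRS}), and Vovk's greedy construction of a forecasting system \cite[Lemma~2]{Vovk}.

\begin{proposition}\label{prop:menus}
Let \(M_1,M_2,\dots\) be non-empty finite subsets of \(\Ir\), and let \(Z\) be an oracle that computes a complete list of \(M_n\) from \(n\).
If \(\upsilon=(I_1,x_1,\dots)\) is \(Z\)-game-random and \(I_n\in M_n\) for all \(n\), then \(\upsilon\) has a plan \(\varphi\) with \(\varphi(w)\in M_{|w|+1}\) for all \(w\).
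\end{proposition}

\begin{proof}
Let \(K\) be the set of systems with \(\varphi(w)\in M_{|w|+1}\) for all \(w\), and let \(\tree\) be the tree of their prefixes as oracles.
Its levels are finite, and \(Z\) computes them.
A string \(\sigma\in\tree\) of length \(n\) fixes the forecasts in all situations of length less than \(n\), so it determines compatibility with any \(v\in\V\) of length \(n\).
For \(k\in\N\), let \(A_k\) consist of the non-degenerate \(v\in\V\) whose \(i\)-th forecast lies in \(M_i\) for all \(i\leq|v|\), and for which
\[
U_\sigma^*(v)>4^k\text{ for all \(\sigma\in\tree\) of length \(|v|\) that are compatible with \(v\).}
\]
These sets are uniformly \(Z\)-recursive.

Assume towards contradiction that \(K\) contains no plan for \(\upsilon\).
By Proposition~\ref{prop:open}, we can apply Lemma~\ref{lem:koenig} in Appendix~\ref{sec:appendix} to the subtree of those \(\sigma\in\tree\) that are compatible with \(\upsilon_{1:|\sigma|}\).
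So \(\upsilon\) has a prefix in every \(A_k\).
For finite \(A\subseteq A_k\), let \(W_A\) be the least non-negative superfarthingale that is at least \(1\) on \(A\); see Lemma~\ref{lem:envelope}.
By Lemma~\ref{lem:tests}, we reach a contradiction if we show that \(W_A(\init)\leq4^{-k}\).

Define \(\varphi\in K\) by recursion on \(|w|\), letting \(\varphi(w)\) maximise \(\uex_I(W_A(w^\varphi I\,\cdot))\) over \(I\in M_{|w|+1}\).
All other \(I\in\Ir\) give the value zero, so Equation~\eqref{eq:envelope} yields
\begin{equation}\label{eq:greedy}
W_A(w^\varphi)=\uex_{\varphi(w)}\bigl(W_A(w^\varphi\varphi(w)\,\cdot)\bigr)\quad\text{whenever }w^\varphi\notin A.
\end{equation}
Let \(S\) be \(U_\varphi\) stopped above \(4^k\).
We prove by backward induction on \(|w|\) that \(W_A(w^\varphi)\leq4^{-k}S(w^\varphi)\).
For long enough \(w\), the left-hand side is zero.
If \(w^\varphi\in A\), then \(U_\varphi^*(w^\varphi)>4^k\) by the definition of \(A_k\), so \(4^{-k}S(w^\varphi)>1\geq W_A(w^\varphi)\).
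If \(w^\varphi\notin A\), the inequality follows from Equation~\eqref{eq:greedy}, the induction hypothesis and the superfarthingale property of \(S\).
Taking \(w=\init\) completes the proof.
\end{proof}

We call \(f\in\N^\N\) a \emph{bound for} \(\upsilon=(I_1,x_1,\dots)\) if \(d(I_n)\leq f(n)\) for all \(n\).
Every plan reveals such a bound, and this is the only obstacle to planning.

\begin{theorem}\label{thm:criterion}
A prequential path \(\upsilon\) is plannable if and only if it is \(f\)-game-random for some bound \(f\) for \(\upsilon\).
\end{theorem}

\begin{proof}
A plan \(\varphi\) computes the bound \(f(n)\coloneqq\max_{|w|=n-1}d(\varphi(w))\), so the `only if'-part follows from Proposition~\ref{prop:open}.
For the `if'-part, apply Proposition~\ref{prop:menus} with \(Z\coloneqq f\) and \(M_n\coloneqq\{I\in\Ir\colon d(I)\leq f(n)\}\).
\end{proof}

\subsection{Recursive Bounds Suffice, and No Others Do}

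So a forecaster who works in whole percentages has a game-random record exactly when he has a plannable one, however non-computable his forecasts are.
Without some such restriction this fails, even for a forecaster who runs an algorithm on the past outcomes.

\begin{example}
Let \(\Omega\) be Chaitin's halting probability.
It is the limit of an increasing recursive sequence of rationals \(\Omega_s\), and its binary expansion \(\omega\) is Martin-L\"of random for the fair coin \cite{DH}.
Let \(s(w)\) be the least \(s\geq|w|+2\) with \(\Omega_s\geq0.w\), if there is one, and let
\[
\psi(w)\coloneqq\bigl[\half-2^{-s(w)},\half+2^{-s(w)}\bigr].
\]
The partial recursive map \(\psi\) is defined on all prefixes of \(\omega\), so \(\omega^\psi\) makes sense.

Given a lower semicomputable test superfarthingale \(F\), let \(T(w)\coloneqq F(w^\psi)\) if \(w^\psi\) is defined, and \(T(w)\coloneqq0\) otherwise.
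As all values of \(\psi\) contain \(\half\), this is a lower semicomputable test supermartingale for the fair coin, and it is therefore bounded on \(\omega\).
Hence \(\omega^\psi\) is game-random.

However, any bound \(f\) for \(\omega^\psi\) satisfies \(f(n+1)\geq s(\omega_{1:n})\), and so
\[
0.\omega_{1:n}\leq\Omega_{f(n+1)}\leq\Omega<0.\omega_{1:n}+2^{-n}.
\]
Thus \(f\) computes \(\omega\).
The forecasts lie within \([\frac14,\frac34]\), so a Sceptic who knows \(f\) can multiply her capital by \(\frac43\) at every step.
By Theorem~\ref{thm:criterion}, \(\omega^\psi\) isn't plannable.
\end{example}

The denominators in this example are enormous.
But it is enough that they be allowed to exceed each recursive map now and then.
To show this, we use the precise forecasts
\[
p_t\coloneqq\frac{t}{2t+1}\in\bigl[\third,\half\bigr),\quad\text{with }d(p_t)=2t+1,\quad t\in\N.
\]

\begin{theorem}\label{thm:dichotomy}
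For any \(g\in\N^\N\) with \(g\geq3\), the following are equivalent:
\begin{enumerate}
\item every game-random prequential path with bound \(g\) is plannable;
\item \(g\leq h\) for some recursive \(h\).
\end{enumerate}
When they fail, there is a counterexample to \textup{(i)} whose forecasts are precise and lie in \([\third,\half]\).
\end{theorem}

\begin{proof}
That (ii) implies (i) follows from Theorem~\ref{thm:criterion}.
Assume that (ii) fails.
Say that \(v\in\V\) is \emph{refuted by stage \(s\)} if \(U^*_{1^s}(v)>1\), where \(1^s\) is the string of \(s\) ones, and that \(v\) is \emph{safe} if it is never refuted.
Then \(\init\) is safe.
If \(v\) is safe and \(p\in(0,1)\) is rational, then at least one of \(vp0\) and \(vp1\) is safe, by the superfarthingale property.
A non-degenerate prequential path with only safe prefixes is game-random, by Lemma~\ref{lem:universal}.

We build \(\upsilon\) by starting from \(\init\) and repeating the following extension step.
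Let \(v\) be the safe prequential situation reached so far.
For \(n\geq|v|\), let \(E_n\) be the finite set of extensions of \(v\) of length \(n\) in which all added forecasts are \(\half\).
Each \(E_n\) has a safe element.

\emph{Case 1: \(u\third0\) is safe for some \(n\geq|v|\) and \(u\in E_n\).}
We extend \(v\) to \(u\third0\).

\emph{Case 2: otherwise.}
Let \(s(n)\) be the first stage by which \(u\third0\) is refuted for all \(u\in E_n\).
This is a recursive map, defined for all \(n\geq|v|\).
Since \(g\) has no recursive upper bound, there is some \(n\geq|v|\) with \(g(n+2)\geq2s(n)+5\).
Choose a safe \(u\in E_n\).
Then \(u\third1\) is safe, because \(u\third0\) isn't.
We extend \(v\) to \(u\third1\,p_{s(n)+2}\,x\), choosing the outcome \(x\) so that the result is safe.
The last forecast is in position \(n+2\) and has denominator \(2s(n)+5\).

The resulting \(\upsilon\) is game-random and has bound \(g\).
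It contains the forecast \(\third\) exactly once for each extension step.
Let \(f\) be any bound for \(\upsilon\).
For \(u\in\V\), let \(y(u)\coloneqq1\) if \(u\third0\) is refuted by stage \(f(|u|+2)\), and \(y(u)\coloneqq0\) otherwise.
Whenever \(u\third x\sqsubseteq\upsilon\), we have \(y(u)=x\).
Indeed, in Case~1, \(u\third0\) is never refuted, and in Case~2 it is refuted by stage \(s(n)\leq f(n+2)\).

Now let \(F(\init)\coloneqq1\) and
\[
F(uIx)\coloneqq
\begin{cases}
F(u)&\text{if }I\neq\third,\\
\frac32F(u)&\text{if }I=\third\text{ and }x=y(u),\\
0&\text{otherwise.}
\end{cases}
\]
Under the forecast \(\third\), both outcomes have probability at most \(\frac23\).
So \(F\) is an \(f\)-recursive test superfarthingale, and it is unbounded on \(\upsilon\).
By Theorem~\ref{thm:criterion}, \(\upsilon\) isn't plannable.
\end{proof}

\subsection{Beyond a Fixed Growth Rate, the Bound Is Irrelevant}

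Ever larger denominators leave ever fewer bounds, so one might expect planning to keep getting harder.
We now show that this stops at a certain point.

\begin{definition}
A prequential path is \emph{strongly game-random} if for every \(g\in\N^\N\) it is \(f\)-game-random for some \(f\geq g\).
\end{definition}

It isn't obvious that such paths exist, as there are uncountably many \(g\) to consider.
We'll construct \(f\) entry by entry, guided by superfarthingales that anticipate what Sceptic can do with large future entries.

We call a family \((F_\sigma)_{\sigma\in\N^*}\) in \(\F\) \emph{anticipating} if, for every \(\sigma\), \(F_\sigma\geq U_\sigma\) and \(F_\sigma\) is a cluster point of the sequence \((F_{\sigma n})_{n\in\N}\).
Such families exist, by Lemma~\ref{lem:existence} in Appendix~\ref{sec:appendix}.
An oracle \emph{describes} the family if it encodes a rational map \(q\) with \(|q(\sigma,v,j)-F_\sigma(v)|\leq2^{-j}\) for all \(\sigma\), \(v\) and \(j\).

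Being a cluster point controls only finitely many prequential situations at a time.
The next lemma extends this control to an entire random path, by an argument in the style of Doob's upcrossing strategy.
It can be seen as a pathwise, non-additive counterpart of Judah and Shelah's theorem that Laver forcing preserves positive outer measure \cite{JudahShelah}.

\begin{lemma}\label{lem:key}
Let \(Z\) describe an anticipating family \((F_\sigma)\), and let \(\upsilon\) be \(Z\)-game-random.
Then the numbers \(b(\sigma)\coloneqq\sup_mF_\sigma(\upsilon_{1:m})\) are finite, and
\[
\liminf_{n\to\infty}b(\sigma n)\leq b(\sigma)\quad\text{for all }\sigma\in\N^*.
\]
Consequently, \(\upsilon\) is strongly game-random.
\end{lemma}

\begin{proof}
Each \(F_\sigma\) is \(Z\)-computable, so \(b(\sigma)\) is finite; the supremum includes \(m=0\).
Assume towards contradiction that the inequality fails for some \(\sigma\).
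Then there are \(n_0\in\N\) and rationals \(a,a',a''\) such that
\[
0\leq b(\sigma)<a<a'<a''<b(\sigma n)\quad\text{for all }n\geq n_0.
\]
By approximating \(F_{\sigma n}(v)\) closely enough, we find a \(Z\)-recursive set \(D\subseteq\N\times\V\) with
\[
F_{\sigma n}(v)>a''\ \Rightarrow\ (n,v)\in D\ \Rightarrow\ F_{\sigma n}(v)>a'.
\]

Let \(r\coloneqq a'/a>1\).
We define a map \(G\) on \(\V\) in rounds \(j=0,1,\dots\).
Round \(0\) starts in \(\init\), and \(G(u)\coloneqq r^j\) whenever round \(j\) starts in \(u\).
At the start of this round, we use \(Z\) to search for some \(n\geq n_0\) with \(F^*_{\sigma n}(u)<a\).
If the search never ends, \(G\) is zero on all proper extensions of \(u\).
Otherwise, let \(n\) be the first number found.
Along each continuation of \(u\), round \(j+1\) starts in the first proper extension \(v\) of \(u\) with \((n,v)\in D\), if there is one.
In the proper extensions \(v\) of \(u\) before that, we let
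\[
G(v)\coloneqq\frac{r^j}{a}F_{\sigma n}(v).
\]

To see that \(G\) is a test superfarthingale, consider a round whose search succeeds, and a prequential situation \(v\) in that round, possibly \(v=u\).
Then \(G(v)\geq\frac{r^j}{a}F_{\sigma n}(v)\).
Moreover, \(G(vIx)\leq\frac{r^j}{a}F_{\sigma n}(vIx)\) for all \(I\) and \(x\): this is an equality unless the next round starts in \(vIx\), and in that case \(F_{\sigma n}(vIx)>a'\).
So the superfarthingale inequality for \(G\) in \(v\) follows from the one for \(F_{\sigma n}\).
It is trivial in a round whose search fails.
Also, \(G\) is \(Z\)-lower semicomputable: approximate \(G(v)\) by zero until the finitely many searches that it depends on have ended, and compute its value afterwards.

Now suppose that a round starts in some \(u\sqsubseteq\upsilon\).
Since \(F_\sigma^*(u)\leq b(\sigma)<a\), and \(F_\sigma\) is a cluster point of \((F_{\sigma n})_n\), the search returns some \(n\).
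Since \(F^*_{\sigma n}(u)<a\) and \(b(\sigma n)>a''\), some longer prefix \(v\) of \(\upsilon\) has \((n,v)\in D\).
So every round ends along \(\upsilon\), and \(G\) is unbounded on \(\upsilon\), a contradiction.

For the last statement, fix \(g\).
We can successively choose \(f(k)\geq g(k)\) such that \(b(f_{1:k})\leq b(f_{1:k-1})+2^{-k}\).
Then for all \(m\),
\[
U_f(\upsilon_{1:m})=\sup_kU_{f_{1:k}}(\upsilon_{1:m})\leq\sup_kb(f_{1:k})\leq b(\init)+1,
\]
so \(\upsilon\) is \(f\)-game-random.
\end{proof}

To specify the critical growth rate, list the recursive subtrees of \(\N^*\) that have an infinite branch, in the order of their indices.
Let \(y_1,y_2,\dots\) be their leftmost branches, and let
\[
\gamma(n)\coloneqq\max_{i\leq n}y_i(n).
\]
Whether a node of a recursive tree lies on an infinite branch is a \(\Sigma^1_1\) question, so Kleene's \(\mathcal{O}\) computes \(\gamma\).
The use below of a fast-growing map to cut a compact class out of a \(\Sigma^1_1\) class is as in Ref.~\cite[Theorem~2.1]{MoninPatey}.

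\begin{theorem}\label{thm:fast}
For any prequential path \(\upsilon\), the following are equivalent:
\begin{enumerate}
\item \(\upsilon\) is strongly game-random;
\item \(\upsilon\) is \(f\)-game-random for some \(f\geq\gamma\);
\item every non-empty \(\Sigma^1_1\) set of oracles contains some \(Z\) for which \(\upsilon\) is \(Z\)-game-random.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii), and let \(\mathcal{P}\) be a non-empty \(\Sigma^1_1\) set of oracles.
By the normal form for such sets, there is a recursive tree that has an infinite branch, and each of whose infinite branches computes an element of \(\mathcal{P}\).
Its leftmost branch is some \(y_i\), and \(y_i(n)\leq f(n)\) for all \(n\geq i\).
After changing finitely many values of \(f\), we may assume that \(y_i\leq f\).
The nodes bounded by \(f\) then form an infinite tree whose levels are finite and can be computed from \(f\).
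By Lemma~\ref{lem:basis} in Appendix~\ref{sec:appendix}, \(\upsilon\) is game-random relative to one of its branches, and hence relative to an element of \(\mathcal{P}\).
This proves (iii).

Assume (iii).
The conditions for an oracle to describe an anticipating family quantify only over natural numbers, rationals, strings and prequential situations.
So these oracles form an arithmetical set, which is non-empty by Lemma~\ref{lem:existence}.
Lemma~\ref{lem:key} now gives (i).
\end{proof}

Combining this with Theorem~\ref{thm:criterion} answers our question at the other end of the scale.

\begin{corollary}\label{cor:fast}
Every strongly game-random prequential path is plannable.
A prequential path with \(d(I_n)\geq\gamma(n)\) for all \(n\) is plannable if and only if it is strongly game-random.
\end{corollary}

\section{Properties}\label{sec:properties}

\subsection{Testing for Plannability}

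We call an oracle \(Z\) \emph{sufficient} if every \(Z\)-game-random prequential path is plannable.
By Theorem~\ref{thm:fast} and Corollary~\ref{cor:fast}, every \(f\geq\gamma\) is sufficient.
So the single superfarthingale \(U_\gamma\) is unbounded on all non-degenerate unplannable paths, including those whose denominators grow much faster than \(\gamma\).

Simpler strategies can be evaded, as the next lemma shows.
Its coding step is a variant of the one in the Posner--Robinson theorem \cite{PosnerRobinson}.
We identify a set with its indicator.

\begin{lemma}\label{lem:evade}
Let \(Z\) be an oracle that fails to compute some hyperarithmetic set, and let \(W\in\F\) be \(Z\)-lower semicomputable.
Let \(v\in\V\) be non-degenerate, and let \(c\geq W^*(v)\) be rational.
Then \(v\) extends to a non-degenerate unplannable prequential path along which \(W\leq c\).
\end{lemma}

\begin{proof}
Let \(H\) be a hyperarithmetic set that \(Z\) doesn't compute, and let \(m\) be a modulus for it.
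Suppose that we have extended \(v\) to some \(u\) of length \(n-1\) with \(W^*(u)\leq c\).
We claim that there is some \(t\geq m(n)\) with \(W(u\,p_t\,H(t))\leq c\).
If not, then for all \(t\geq m(n)\) we have \(W(u\,p_t\,H(t))>c\).
By the superfarthingale property, \(H(t)\) is then the only outcome \(x\) with \(W(u\,p_t\,x)>c\).
The oracle \(Z\) can find this outcome by approximating \(W\) from below, so it computes \(H\), a contradiction.

We extend \(u\) to \(u\,p_t\,H(t)\) for such a \(t\), and continue.
This yields a non-degenerate \(\upsilon\) along which \(W\leq c\).
Any bound \(f\) for \(\upsilon\) satisfies \(f(n)\geq m(n)\) for all \(n>|v|\), and therefore computes \(H\).
Let Sceptic skip the first \(|v|\) steps, and from then on answer each forecast of the form \(p_t\) by staking all her capital on the outcome \(H(t)\), for a return of \(\frac32\) times that capital.
This is allowed, since both outcomes have probability at most \(\frac23\).
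It gives an \(f\)-recursive test superfarthingale that is unbounded on \(\upsilon\).
By Theorem~\ref{thm:criterion}, \(\upsilon\) isn't plannable.
\end{proof}

In particular, no hyperarithmetic test superfarthingale is unbounded on all non-degenerate unplannable paths.
We can now say exactly which sets Sceptic has to know.

\begin{theorem}\label{thm:hyp}
A subset of \(\N\) is computed by every sufficient oracle if and only if it is hyperarithmetic.
\end{theorem}

\begin{proof}
A set that every sufficient oracle computes has \(\gamma\) as a modulus, so it is hyperarithmetic.
Conversely, if \(Z\) fails to compute some hyperarithmetic set, then Lemma~\ref{lem:evade} with \(W\coloneqq U_Z\), \(v\coloneqq\init\) and \(c\coloneqq1\) shows that \(Z\) isn't sufficient.
\end{proof}

Game-randomness is characterised by a universal superfarthingale \cite[Theorem~8]{PC}.
Plannability is not, even if we drop all computability requirements.
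In particular, it differs from \(Z\)-game-randomness for every oracle \(Z\).

\begin{theorem}\label{thm:nouniversal}
If a map \(F\colon\V\to\mathbb{R}\) is unbounded above on every non-degenerate unplannable prequential path, then it is also unbounded above on some plannable one.
\end{theorem}

\begin{proof}
Say that a string \(\tau\) \emph{keeps \(u\in\V\) below \(c\)} if \(U_\rho^*(u)\leq c\) for all \(\rho\sqsupseteq\tau\).
Call an oracle \(Y\) \emph{generic} if, for all \(u\in\V\) and rational \(c\) with \(U_Y^*(u)\leq c\), some prefix of \(Y\) keeps \(u\) below \(c\).
The halting problem uniformly computes a generic extension of any given string, by the usual finite extension method.
Namely, run through all pairs \((u,c)\).
For each, pass to an extension \(\rho\) with \(U^*_\rho(u)>c\) if there is one, and then append a \(1\).

A \emph{condition} is a triple \((\tau,v,c)\), where \(v\in\V\) is non-degenerate, \(c\) is rational, and \(\tau\) is a string of length \(|v|\) that bounds the denominators in \(v\) entrywise and keeps \(v\) below \(c\).
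We start from the condition \((\init,\init,1)\).
At step \(k\in\N\), we extend the current condition \((\tau,v,c)\) as follows.

For \(N\in\N\), append \(N\) copies of \(N\) to \(\tau\), and let \(Y_N\) be the generic extension of the result that we constructed above.
The sequence \((U_{Y_N})_N\) in the compact set \(\F\) is arithmetical.
It therefore has an arithmetical cluster point \(W\in\F\): repeatedly bisect the ranges of the coordinates, each time keeping a half that leaves infinitely many terms.
Since \(\tau\) keeps \(v\) below \(c\), we have \(W^*(v)\leq c\).
An arithmetical oracle doesn't compute its own jump, which is hyperarithmetic, so Lemma~\ref{lem:evade} applies.
It extends \(v\) to a non-degenerate unplannable path along which \(W\leq c\).
By assumption, this path has a prefix \(u\), longer than \(v\), with \(F(u)>k\).

Let \(c'\coloneqq c+2^{-k}\).
As \(W^*(u)\leq c\), there is some \(N\), larger than \(|u|\) and than all denominators in \(u\), with \(U^*_{Y_N}(u)\leq c'\).
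By genericity, some prefix \(\tau'\) of \(Y_N\) with \(|\tau'|\geq|u|\) keeps \(u\) below \(c'\).
Extend \(u\) to \(v'\) of length \(|\tau'|\) by repeating the forecast \(0\) followed by the outcome \(0\).
These steps are non-degenerate and have denominator \(1\), and no superfarthingale increases during them.
So \((\tau',v',c')\) is a condition, with \(\tau\sqsubseteq\tau'\), \(v\sqsubseteq v'\) and \(F^*(v')>k\).

In the limit, we obtain a non-degenerate prequential path \(\upsilon\) on which \(F\) is unbounded, and a bound \(f\) for \(\upsilon\) such that \(U_f\leq2\) along \(\upsilon\).
By Theorem~\ref{thm:criterion}, \(\upsilon\) is plannable.
\end{proof}

\subsection{Vanishing Imprecision}

Finally, we return to the fair coin, and ask which paths tolerate an arbitrarily small amount of disclosed imprecision.
A path is \emph{\(\Pi^1_1\)-random} if it belongs to no \(\Pi^1_1\) set that is null for the fair-coin measure \(\lambda\) \cite{HjorthNies}.
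This notion has been characterised in terms of hyperarithmetic domination \cite[Proposition~4.2]{KNSY} and of forcing with \(\Sigma^1_1\) closed sets \cite{Monin}.
Characterisation (ii) below uses only ordinary Martin-L\"of tests and growth rates, and is to our knowledge new.

\begin{theorem}\label{thm:pi11}
For any path \(\omega\), the following are equivalent:
\begin{enumerate}
\item \(\omega\) is \(\Pi^1_1\)-random;
\item for every \(g\in\N^\N\), \(\omega\) is Martin-L\"of random for the fair coin relative to some \(f\geq g\);
\item for all positive reals \(\epsilon_0,\epsilon_1,\dots\), \(\omega\) is openly random for some forecasting system \(\varphi\) with
\[
\{\half\}\subsetneq\varphi(w)\subseteq\bigl[\half-\epsilon_{|w|},\half+\epsilon_{|w|}\bigr]\quad\text{for all }w.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that \(\omega\) is Martin-L\"of random relative to \(Z\) if and only if all \(Z\)-lower semicomputable test supermartingales for the fair coin are bounded on it \cite{DH}.
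By the argument for Proposition~\ref{prop:open}, this means that \(\upsilon\coloneqq(\half,\omega_1,\half,\omega_2,\dots)\) is \(Z\)-game-random.
So (ii) says that \(\upsilon\) is strongly game-random.

\emph{(i) implies (ii).}
Let \(\mathcal{P}\) be a non-empty \(\Sigma^1_1\) set of oracles.
The paths that are Martin-L\"of random relative to no element of \(\mathcal{P}\) form a null \(\Pi^1_1\) set, so \(\omega\) isn't among them.
Now apply Theorem~\ref{thm:fast}.

\emph{(ii) implies (i).}
We use the classical approximation of analytic sets by compact ones.
Let \(\mathcal{N}\) be a null \(\Pi^1_1\) set.
There is a recursive relation \(R\) on pairs \((w,\sigma)\) of equal length, closed under taking prefixes, such that a path \(\xi\) lies outside \(\mathcal{N}\) if and only if it has a \emph{witness}: some \(y\in\N^\N\) with \(R(\xi_{1:n},y_{1:n})\) for all \(n\).
For \(h\in\N^\N\), let \(C_h\) be the set of paths \(\xi\) such that for every \(n\) there is a string \(\sigma\leq h_{1:n}\) with \(R(\xi_{1:n},\sigma)\).
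This set is effectively closed relative to \(h\), uniformly in \(h\), and it grows with \(h\).
By K\"onig's lemma, it is disjoint from \(\mathcal{N}\).

Fix \(k\in\N\).
Almost every path has a witness, and analytic sets are measurable.
By continuity from below, we can therefore choose \(h_k(1),h_k(2),\dots\) successively such that, for each \(n\), the paths with a witness \(y\) satisfying \(y(i)\leq h_k(i)\) for all \(i\leq n\) form a set of measure greater than \(1-2^{-k}\).
These sets decrease with \(n\), and their intersection lies within \(C_{h_k}\).
So \(\lambda(C_{h_k})\geq1-2^{-k}\).

Choose \(g\) with \(g(k+n)\geq h_k(n)\) for all \(k,n\in\N\), and let \(f\geq g\) be as in (ii).
The complements of the sets \(C_{f(k+\,\cdot\,)}\) form a Martin-L\"of test relative to \(f\), and each of them includes \(\mathcal{N}\).
Hence \(\omega\notin\mathcal{N}\).

\emph{(ii) implies (iii).}
Choose \(f\) as in (ii) with \(f(n+1)\geq\max\{2,1/\epsilon_n\}\) for all \(n\geq0\).
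Let \(\varphi(w)\) be the interval with centre \(\half\) and radius \(1/f(|w|+1)\).
Then \(f\) computes \(\varphi\), \(\omega^\varphi\) is non-degenerate, and every test supermartingale for \(\varphi\) is one for the fair coin.

\emph{(iii) implies (ii).}
Given \(g\), choose \(\varphi\) as in (iii) for \(\epsilon_n\coloneqq\frac12\min\{2^{-n},1/g(n+1)\}\).
Let \(f(n+1)\) be the reciprocal of the width of \(\varphi(0^n)\), rounded up.
Then \(f\geq g\), and \(\varphi\) computes \(f\).
Any \(f\)-lower semicomputable test supermartingale \(T\) for the fair coin satisfies
\[
\uex_{\varphi(w)}(T(w\,\cdot))\leq\bigl(\half+\epsilon_{|w|}\bigr)\bigl(T(w0)+T(w1)\bigr)\leq\bigl(1+2^{-|w|}\bigr)T(w).
\]
So \(w\mapsto T(w)/\prod_{k=0}^{|w|-1}(1+2^{-k})\) is a \(\varphi\)-lower semicomputable test supermartingale for \(\varphi\), and is therefore bounded on \(\omega\).
The product converges, so \(T\) is bounded on \(\omega\) as well.
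\end{proof}

\section{Conclusions and Future Work}

We have asked whether forecasts that are made on the fly and pass all effective tests could have been published in advance.
For all prequential paths,
\[
\text{strongly game-random}\ \Rightarrow\ \text{plannable}\ \Rightarrow\ \text{game-random}.
\]
The second implication can be reversed for recursively bounded denominators, and under no weaker prescribed bound.
The first can be reversed for denominators that grow at least as fast as \(\gamma\).
In general, plannability is game-randomness relative to some bound on the denominators, and no single superfarthingale characterises it.

Our negative results rely on reading rational forecasts exactly, as the superfarthingales of Ref.~\cite{PC} do.
They make no claim about real forecasts that are read through approximations, as in Refs.~\cite{BGHRS,VovkShen}.

We leave two questions open.
The plannable paths form a \(\Sigma^1_1\) set; is it Borel?
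And Theorem~\ref{thm:hyp} identifies what all sufficient oracles have in common; is there a degree-theoretic description of these oracles themselves?

\appendix
\section{Technical Lemmas and Proofs}\label{sec:appendix}

\begin{lemma}\label{lem:envelope}
Let \(h\) be a non-negative rational map on \(\V\) whose support is a finite set of non-degenerate prequential situations.
There is a least non-negative superfarthingale \(\widehat h\geq h\).
It is rational, has finite support, vanishes on the degenerate \(v\), can be computed from a table for \(h\), and satisfies
\begin{equation}\label{eq:envelope}
\widehat h(v)=\max\Bigl\{h(v),\,\max_{I\in\Ir}\uex_I\bigl(\widehat h(vI\,\cdot)\bigr)\Bigr\}\quad\text{for all }v\in\V.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\widehat h(v)\coloneqq0\) unless \(v\) is a prefix of an element of the support.
On these finitely many prefixes, define \(\widehat h\) by backward recursion using Equation~\eqref{eq:envelope}, in which only finitely many \(I\) contribute.
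The equation then holds everywhere, so \(\widehat h\) is a superfarthingale.
By backward induction, every non-negative superfarthingale above \(h\) lies above \(\widehat h\).
\end{proof}

By minimality, \(\widehat h\) increases with \(h\).
When \(h\) is the indicator of \(A\), we write \(W_A\) for \(\widehat h\).
Since the constant \(1\) is a superfarthingale, \(W_A\leq1\).

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
Run the \(e\)-th oracle machine for \(|\sigma|\) steps with oracle \(\sigma\), stopping it if it asks for an entry beyond \(\sigma\).
Read its outputs as pairs \((v,q)\), with \(v\in\V\) non-degenerate and \(q\) a positive rational.
Let \(h_{e,\sigma}(v)\) be the largest \(q\) that has been paired with \(v\), or zero if there is none.
Let \(\tau\) be the longest prefix of \(\sigma\) with \(\widehat{h_{e,\tau}}(\init)\leq1\); the empty prefix qualifies.
Put
\[
U_{e,\sigma}\coloneqq\widehat{h_{e,\tau}}\quad\text{and}\quad U_\sigma\coloneqq\sum_{e=1}^{|\sigma|}2^{-e}U_{e,\sigma}.
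\]
These maps belong to \(\F\), are rational and uniformly recursive, and increase with \(\sigma\).
So \(U_Z\) is a \(Z\)-lower semicomputable element of \(\F\).

Conversely, if \(F\in\F\) is \(Z\)-lower semicomputable, then some machine \(e\) with oracle \(Z\) enumerates the pairs \((v,q)\) with \(0<q<F(v)\).
For all \(\sigma\sqsubseteq Z\) we then have \(\widehat{h_{e,\sigma}}\leq F\), and hence \(U_{e,\sigma}=\widehat{h_{e,\sigma}}\geq h_{e,\sigma}\).
It follows that \(U_Z\geq2^{-e}F\).
\end{proof}

The next lemma is the familiar passage from tests to betting strategies; for prequential tests, see Refs.~\cite{VovkShen,PCtests}.

\begin{lemma}\label{lem:tests}
Let \(A_1,A_2,\dots\) be uniformly \(Z\)-recursively enumerable sets of non-degenerate prequential situations, with \(W_A(\init)\leq4^{-k}\) for every finite \(A\subseteq A_k\).
Then no \(Z\)-game-random prequential path has a prefix in every \(A_k\).
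\end{lemma}

\begin{proof}
Let \(A_{k,s}\) be the finite part of \(A_k\) enumerated by stage \(s\).
The maps \(\sum_{k=1}^s2^kW_{A_{k,s}}\) form an increasing \(Z\)-recursive sequence in \(\F\).
Their limit is a \(Z\)-lower semicomputable element of \(\F\) that is at least \(2^k\) on \(A_k\).
\end{proof}

\begin{lemma}\label{lem:koenig}
Let \(\tree\subseteq\N^*\) be a finitely branching tree, and let \(\upsilon\) be a non-degenerate prequential path that is \(Y\)-game-random for no infinite branch \(Y\) of \(\tree\).
Then for every \(c\) there is some \(n\) such that \(U_\sigma^*(\upsilon_{1:n})>c\) for all \(\sigma\in\tree\) of length \(n\).
\end{lemma}

\begin{proof}
The \(\sigma\in\tree\) with \(U^*_\sigma(\upsilon_{1:|\sigma|})\leq c\) form a subtree.
An infinite branch \(Y\) of this subtree would have \(U_Y\leq c\) along \(\upsilon\), contrary to the assumption.
So the subtree is finite, by K\"onig's lemma.
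\end{proof}

We now obtain a prequential version of the randomness preservation basis theorem of Refs.~\cite{DHMN,ReimannSlaman}.

\begin{lemma}\label{lem:basis}
Let \(\tree\subseteq\N^*\) be an infinite tree with finite levels, and let \(Z\) compute a complete list of its \(n\)-th level from \(n\).
If \(\upsilon\) is \(Z\)-game-random, then it is \(Y\)-game-random for some infinite branch \(Y\) of \(\tree\).
\end{lemma}

\begin{proof}
Let \(A_k\) be the set of non-degenerate \(v\) such that \(U_\sigma^*(v)>4^k\) for all \(\sigma\in\tree\) of length \(|v|\).
These sets are uniformly \(Z\)-recursive.
Fix any infinite branch \(X\) of \(\tree\), and let \(S\) be \(U_X\) stopped above \(4^k\).
Then \(4^{-k}S>1\) on \(A_k\), so \(W_A(\init)\leq4^{-k}\) for every finite \(A\subseteq A_k\).
By Lemma~\ref{lem:tests}, there is some \(k\) such that \(\upsilon\) has no prefix in \(A_k\).
The result now follows from Lemma~\ref{lem:koenig}.
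\end{proof}

\begin{lemma}\label{lem:existence}
There is an anticipating family.
\end{lemma}

\begin{proof}
Fix a non-principal ultrafilter \(\mathcal{U}\) on \(\N\).
For a family \(F=(F_\sigma)_{\sigma\in\N^*}\) in \(\F\), let
\[
(\Gamma F)_\sigma\coloneqq\lim_{n\to\mathcal{U}}F_{\sigma n}.
\]
This limit exists in \(\F\) by compactness, and \(\Gamma\) is monotone for the pointwise order.
For countable ordinals \(\alpha\), define families \(F^\alpha\) in \(\F\) by \(F^0_\sigma\coloneqq U_\sigma\) and \(F^{\alpha+1}\coloneqq\Gamma F^\alpha\), taking pointwise suprema at limit ordinals.

We check by induction that \(F^\alpha\leq\Gamma F^\alpha\), so that the sequence increases and the suprema stay in \(\F\).
For \(\alpha=0\), this holds because \(U_\sigma\leq U_{\sigma n}\).
It passes to successors by monotonicity.
At a limit \(\alpha\), we have \(F^\beta\leq\Gamma F^\beta\leq\Gamma F^\alpha\) for all \(\beta<\alpha\), and we take the supremum.

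Each of the countably many real coordinates \(F^\alpha_\sigma(v)\) can increase strictly at only countably many steps.
So \(F^\alpha=\Gamma F^\alpha\) for some countable \(\alpha\).
This family lies above \((U_\sigma)\), and a limit along \(\mathcal{U}\) is a cluster point, so it is anticipating.
\end{proof}

\end{document}
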